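# THE SIZE OF APPROXIMATE LAGRANGE MULTIPLIERS AND THE PATTERN OF INFORMATION IN STOCHASTIC CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

A constraint that must hold with probability one is commonly enforced by putting a random price on its violation. In general no summable price enforces it exactly, and one has to ask how large the prices must be for a given accuracy. We study this question in a model that covers sequential decisions, decisions with limited memory, and teams.

There are independent observations $\xi_v$, $v\in V=\{1,\dots,N\}$. The distribution $\sigma_v$ of $\xi_v$ has compact support $\Xi_v\subset R^{\nu_v}$. Let $\sigma$ and $\Xi$ be the products, and write $\xi_e=(\xi_v)_{v\in e}$ for $e\subset V$. A *pattern* is a family $H$ of subsets of $V$. For each member $e\in H$, a decision is taken in a nonempty compact convex set $X_e\subset R^{n_e}$ with knowledge of $\xi_e$ only. Thus a *rule* is a Borel function

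$$x(\xi)=(x_e(\xi_e))_{e\in H}\in X:=\prod_{e\in H} X_e. \tag{1}$$

The classical $N$-stage model has the pattern $\{1\},\{1,2\},\dots,V$. A rule is *feasible* if

$$f(\xi,x(\xi))\le 0\ \text{ almost surely},\qquad f:=\max(f_1,\dots,f_m). \tag{2}$$

We call these data a *system* when the following conditions hold.

(A1) Each $f_i$ is Lipschitz on $\Xi\times X$ and convex in $x$.

(A2) Some rule $x^\circ$ satisfies $f(\xi,x^\circ(\xi))\le -s$ almost surely, with $s>0$.

(A3) There are $c,C>0$ such that every ball of radius $r\le1$ centered in $\Xi_v$ has $\sigma_v$-measure at least $cr^C$.

Condition (A3) holds, for instance, for finite distributions and for densities bounded below on convex bodies. The system is *affine* if the $X_e$ are polytopes and the $f_i$ are affine in $(\xi,x)$ jointly.

A *cost* is a function $f_0(\xi,x)$ which is Borel and summable in $\xi$, and convex and 1-Lipschitz in $x$. The primal problem is

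(P) minimize $\Phi(x)=Ef_0(\xi,x(\xi))$ over all feasible rules.

For summable $y=(y_1,\dots,y_m)\ge0$, let $\Psi(y)$ be the infimum of $\Phi(x)+E\sum_i y_i(\xi)f_i(\xi,x(\xi))$ over all rules. The dual problem with prices of size at most $\rho$ is

(D$_\rho$) maximize $\Psi(y)$ over all $y\ge0$ with $\sum_iy_i\le\rho$ almost surely.

For the $N$-stage model, Rockafellar [1] showed that the supremum of $\Psi$ over summable $y$ equals $\min(P)$. For laminary distributions and strictly feasible problems, he obtained optimal multipliers in the form of measures. Singular multipliers cannot be avoided in general [2]. Summable ones exist under hypotheses of the type of relatively complete recourse, both for $N$ stages [3] and for teams [4]. We make no such hypothesis. The argument of [1] then gives $\max(D_\rho)\to\min(P)$ for each fixed cost, but it gives no rate.

We shall determine exactly which patterns guarantee a polynomial rate. The answer uses the following notions.

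A *cycle* consists of distinct points $v_1,\dots,v_k$, $k\ge3$, and members $e_1,\dots,e_k$ with $e_i\cap\{v_1,\dots,v_k\}=\{v_i,v_{i+1}\}$, indices being taken mod $k$. A pattern without cycles is *acyclic*; this is the $\beta$-acyclicity of Fagin [5]. A *separator* is the intersection of two members, neither of which contains the other. A *trace* on a set $S$ is a set $e\cap S$ with $e\in H$ and $e\not\subset S$. We call $H$ *stratified* if it is acyclic and the traces on each separator form a chain under inclusion.

Our main result, Theorem 5, says that the gap $\min(P)-\max(D_\rho)$ decays like a power of $\rho$ for every system and cost if and only if the pattern is stratified. For affine systems the exact condition is acyclicity. The same conditions decide whether a Hölder error bound always holds, and whether sampling on a product grid always has polynomially small bias. If a separator has two incomparable traces, there is a linear program whose $\varepsilon$-optimal multipliers must have size exponential in a power of $1/\varepsilon$. For every pattern, however, the gap tends to zero uniformly over all costs (Theorem 1).

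The proofs connect multipliers with the removal lemmas of combinatorics. Theorem 1 rests on a theorem of Austin and Tao [6], and the lower bound for cycles adapts the construction of Ruzsa and Szemerédi [7]. The nearest classifications known to us are those of Alon [8] and of Gishboliner and Shapira [9], on destroying all copies of a fixed graph or hypergraph by deletions, and that of Chen and Yoshida [10], where a weaker acyclicity governs the testability of database queries. In our problem a discarded decision must be replaced by another one based on the same information. This is where convexity and the condition on separators enter.

We begin by relating the gap to two other quantities. Let $d(x)$ be the $L^1$ distance from a rule $x$ to the feasible rules. Put

$$\Delta(x)=E f(\xi,x(\xi))^+,\qquad \Gamma(\rho)=\sup_x\{d(x)-\rho\Delta(x)\}. \tag{3}$$

Next, draw $M$ independent samples $\xi_v^1,\dots,\xi_v^M$ of each observation, and form the $M^N$ scenarios $\xi^j=(\xi_v^{j_v})_{v\in V}$. The sampled problem is

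(P$_M$) minimize the average of $f_0(\xi^j,z^j)$ subject to $z^j\in X$ and $f(\xi^j,z^j)\le0$ for all $j$, where $z_e^j$ depends only on $j_e$.

From now on $c$ and $C$ denote positive constants which may depend on the system, but not on the cost.

**LEMMA 1.** *The supremum of $\min(P)-\max(D_\rho)$ over all costs is $\Gamma(\rho)$. For every cost,*

$$\max(D_\rho)-C(1+\rho)M^{-1/2}\ \le\ E\min(P_M)\ \le\ \max(D_{CM^N}). \tag{4}$$

*Proof.* The rules, the feasible rules, and the multipliers allowed in (D$_\rho$) form weakly compact convex sets in $L^2$. Hence the extrema are attained, and the minimax theorem gives

$$\max(D_\rho)=\min_x\{\Phi(x)+\rho\Delta(x)\}. \tag{5}$$

Since $\min(P)\le\Phi(x)+d(x)$ for every rule, the gap is at most $\Gamma(\rho)$. For a given rule $x$, the cost $f_0(\xi,z)=|z-x(\xi)|$ has gap at least $d(x)-\rho\Delta(x)$. This proves the first assertion.

Let $t$ be the largest value of $f(\xi^j,x(\xi^j))^+$ on the grid, so that $Et\le M^N\Delta(x)$. The mixture

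$$(sx+tx^\circ)/(s+t) \tag{6}$$

is almost surely feasible on the grid, and differs from $x$ by at most $Ct$. With (5), this gives the right side of (4).

For the left side we use a price of information, as in [11]. Extend $h=f_0+\rho f^+$ to all decision vectors as a convex function with Lipschitz constant $\ell=C(1+\rho)$. Let $\bar x$ attain (5). By the subdifferential rule for integral functionals [12], there is a measurable $p(\xi)\in\partial h(\xi,\bar x(\xi))$ with $E\,p\cdot(x-\bar x)\ge0$ for all rules $x$. Thus $|p|\le \ell$, and $\bar p_e=E(p_e\mid\xi_e)$ satisfies almost surely $\bar p_e\cdot(z_e-\bar x_e)\ge0$ for all $z_e\in X_e$. The subgradient inequality now yields

$$\min(P_M)\ge \operatorname{avg}_j h(\xi^j,\bar x(\xi^j))-\operatorname{diam}X\sum_e\operatorname{avg}_{j_e}\Big|\operatorname{avg}_{j_{V\setminus e}}(p_e-\bar p_e)(\xi^j)\Big|.$$

Two terms of the innermost average are orthogonal if their indices differ in every coordinate outside $e$. That average therefore has second moment at most $4\ell^2N/M$. Taking expectations completes the proof. ∎

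If $|f_0|\le1$, the bias also controls the mean absolute error. Indeed, $\min(P_M)$ is at most the grid average of the cost of an optimal rule, which has variance at most $N/M$. So the mean absolute error exceeds the bias $\min(P)-E\min(P_M)$ by at most $2\sqrt{N/M}$.

To estimate $\Gamma$ we pass to finite models. Let $\Omega_v$ be finite probability spaces without null points, and let $\Pr$ be the product probability on $\Omega=\prod\Omega_v$. A *labeling* is a family $a=(a_e)_{e\in H}$ of vector-valued functions $a_e(\omega_e)$. Vectors attached to the same set $e$ are concatenated. An *$\varepsilon$-repair of $a$ into a set $D$* is a labeling $b$ such that

$$\Pr(b\ne a)\le\varepsilon,\qquad b(\omega)\in D\ \text{ for every }\omega\in\Omega. \tag{7}$$

Fix a bound on the dimensions of the vectors. A positive function $\delta$ on $(0,\frac12]$ is a *modulus* for $H$ if, in every finite model, an $\varepsilon$-repair exists whenever $D$ is convex, each $a_e$ takes at most $1/\varepsilon$ values, and $\Pr(a\notin D)\le\delta(\varepsilon)$.

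**LEMMA 2.** *Let $H^+$ be $H$ with all singletons adjoined. If $\delta$ is a modulus for $H^+$ in dimension $2+\max n_e$, then for some $K\ge 1$ depending on the system,*

$$\Gamma\big(C/\delta(\eta^K)\big)\le C\eta\qquad(0<\eta\le\tfrac12). \tag{8}$$

*For an affine system it suffices that $\delta$ have the defining property for the sets $D=\{z\mid Az\le\beta\}$, where $A$ is one matrix determined by the system and $\beta$ is arbitrary.*

*Proof.* Partition each $\Xi_v$ into the nearest-point cells of a maximal $\eta$-separated set, whose points we call centers. By (A3), each cell has measure at least $c\eta^C$.

Let $x$ be a rule. Its conditional expectations on finite product partitions are rules, and $d$ and $\Delta$ are continuous in $L^1$. We may therefore assume that $x$ is constant on the atoms of a finite product partition refining the cells. Let $\Omega_v$ consist of the atoms of positive measure in $\Xi_v$.

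Round $x_e$ to an $\eta$-net of $X_e$ with at most $C\eta^{-n_e}$ points, obtaining $a_e$. Code the cells of $\Xi_v$ by distinct points of the unit circle. Let $k_v(\omega_v)$ be the code of the cell containing $\omega_v$, and let $\hat\xi(k)$ be the vector of centers with codes $k$. Then $(k,a)$ is a labeling for $H^+$. Choose $K$ so large that, with $\varepsilon=\eta^K$, every cell has measure greater than $\varepsilon$ and every label takes at most $1/\varepsilon$ values. Put

$$t=\Delta(x)/\delta(\varepsilon)+C\eta,\qquad D=\operatorname{conv}\{(k,z)\mid k\text{ a vector of codes},\ z\in X,\ f(\hat\xi(k),z)\le t\}.$$

By (A1) and Markov's inequality, $\Pr((k,a)\notin D)\le\delta(\varepsilon)$. Let $(k',b)$ be an $\varepsilon$-repair into $D$.

Each cell of $\Xi_v$ contains an atom where $k_v'=k_v$. Let $\pi_v$ fix all such atoms and send every other atom to one of them in the same cell. Then $x'=b\circ\pi$ is a labeling, $\Pr(x'\ne a)\le\varepsilon$, and $(k(\omega),x'(\omega))\in D$ for all $\omega$.

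The vector $k(\omega)$ is an extreme point of a product of discs. A convex combination representing $(k(\omega),x'(\omega))$ can therefore use only pairs with first component $k(\omega)$. Hence $x'$ takes values in $X$, and $f(\xi,x'(\xi))\le t+C\eta$ almost surely. Mixing with $x^\circ$ as in (6) gives $d(x)\le C\eta+C\Delta(x)/\delta(\varepsilon)$, which is (8).

In the affine case, use the centers themselves as codes and take $D=\{(k,z)\mid z\in X,\ f(k,z)\le t\}$. The argument is the same, and extreme points are not needed. ∎

**THEOREM 1.** *Every pattern has a modulus. Consequently, for every system, $\max(D_\rho)\to\min(P)$ as $\rho\to\infty$ and $E\min(P_M)\to\min(P)$ as $M\to\infty$, uniformly over all costs.*

*Proof.* We use [6, Theorem 1.5], which reads as follows. Consider colorings, with fixed finite sets of colors, of the ordered tuples of at most $N$ distinct points of a finite set. Let $\mathcal P$ be a class of colorings closed under isomorphism and restriction. For each $\varepsilon'>0$ there are $r$ and $\delta'>0$ with this property. If a coloring of at least $r$ points restricts to a member of $\mathcal P$ on all but a fraction $\delta'$ of the $r$-subsets, then it agrees with some member of $\mathcal P$ on all but a fraction $\varepsilon'$ of the $N$-subsets.

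A constant label $a_\emptyset$ can be absorbed into $D$. Number the values of each other $a_e$ by integers from $1$ to $\lfloor1/\varepsilon\rfloor$. Let $R$ be the set of tuples of numbers that name points of $D$. There are finitely many possible $R$, so we may fix one.

Suppose first that the $\Omega_v$ are uniform and have the same large size $L$. On their disjoint union, color each point by the index $v$ of its part. Give each tuple $\omega_e$, $e\in H$, listed in the order of the parts, the number of $a_e(\omega_e)$ as a further color. Other tuples are numbered arbitrarily. Let $\mathcal P$ require that any $N$ points with part colors $1,\dots,N$ carry a tuple of numbers in $R$.

A random $r$-subset fails $\mathcal P$ with probability at most $r^N\Pr(a\notin D)$. Take $\varepsilon'=\varepsilon N^{-N}$. If $\Pr(a\notin D)\le\delta'r^{-N}$, we obtain a coloring in $\mathcal P$ which is unchanged on all but a fraction $\varepsilon$ of the $\omega\in\Omega$. Each part contains a point whose part color is unchanged. Substituting it for the points whose part color has changed, we read off an $\varepsilon$-repair.

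For general weights, split the points of each $\Omega_v$ into $L$ equally likely copies in all. For large $L$, this can be done so that the probability of each $\omega$ changes by a factor between $\frac12$ and $2$. Repair with accuracy $\varepsilon/2$, and then keep one random copy of each original point. The expected probability of a change is at most $\varepsilon$, so some choice works.

The remaining assertions follow from Lemmas 1 and 2. ∎

Theorem 1 contains the triangle removal lemma of [7]. To see this, take the constraint $x_{12}+x_{13}+x_{23}\le2$ with decisions in $[0,1]$, and let $x$ describe the edges of a tripartite graph. Then $\Delta(x)$ is the density of triangles. If $x'$ is feasible, the edges on which its mean exceeds $2/3$ form no triangle. Polynomial rates therefore need different methods.

**THEOREM 2.** *Let $H$ be acyclic and let $A$ be a matrix. There is $c>0$, depending only on $H$, $N$ and $A$, with the following property. For any $\beta$ and $0<\varepsilon\le1$, a labeling with $\Pr(Aa\not\le\beta)\le c\varepsilon^N$ has an $\varepsilon$-repair into $\{z\mid Az\le\beta\}$.*

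*Proof.* We use induction on $N$. For $N=0$ take $c=\frac12$.

By a theorem of Brouwer and Kolen [13], an acyclic family has a point $v$ such that the members containing $v$ form a chain $e_1\subset\dots\subset e_r$. If $r=0$, delete $v$. Otherwise write $u^j=(a_{e_1},\dots,a_{e_j})$, and let $a'$ denote the other labels. The constraint has the form $B_ru^r+A'a'\le\beta$.

Fourier–Motzkin elimination gives, for $j=r,\dots,1$, matrices $\Lambda_j\ge0$ and $B_{j-1}$ with two properties. First, $\Lambda_jB_ju^j=B_{j-1}u^{j-1}$ identically, where $B_0u^0=0$. Second, for every $h$, the inequality $B_ju^j\le h$ can be solved for the last block of $u^j$ if and only if $B_{j-1}u^{j-1}\le\Lambda_jh$.

Let $k\ge1$ bound the numbers of rows, and put $\tau_j=\frac\varepsilon2(2k)^{-j}$. Given $\omega_{e_j\setminus v}$, define each coordinate of $h_j$ as the least number which the corresponding coordinate of $B_ju^j$ exceeds with conditional probability at most $\tau_j$. Put $h_0=0$. Consider the inequalities

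$$h_{j-1}\le\Lambda_jh_j\quad(1\le j\le r),\qquad h_r+A'a'\le\beta. \tag{9}$$

The first $r$ always hold, because $B_ju^j\le h_j$ fails with conditional probability at most $k\tau_j\le\tau_{j-1}<1$. The last holds unless $\Pr(Aa\not\le\beta\mid\omega_{V\setminus v})>\tau_r$.

Now $(h_1,\dots,h_r,a')$ is a labeling for the acyclic pattern $\{e\setminus v\mid e\in H\}$. It violates (9) with probability at most $c\varepsilon^N/\tau_r$. For small $c$, induction gives an $\varepsilon/2$-repair $(\tilde h,b')$ satisfying (9).

Choose $b_{e_1},\dots,b_{e_r}$ successively so that $B_j(b_{e_1},\dots,b_{e_j})\le\tilde h_j$, keeping the old value whenever it qualifies. This is possible by (9), and the $j$th choice uses only $\omega_{e_j}$. Then $Ab\le\beta$ everywhere, and $\Pr(b\ne a)\le\varepsilon/2+\sum_{j\ge1} k\tau_j\le\varepsilon$. ∎

For general convex sets there is no finite elimination of this kind. We shall instead remove one decision at a time by Helly's theorem, whose role resembles the one it has in sampled convex programming [14].

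Acyclicity and stratification pass to subfamilies and to restrictions $\{e\cap W\mid e\in H\}$, since a forbidden configuration lifts to $H$. They are also unaffected by adjoining singletons, which lie in no cycle and create only empty separators and traces. We need two further facts.

For a set $g$, call two points outside $g$ adjacent if some member contains both. The resulting connected components are the *components outside $g$*.

**LEMMA 3.** *Let $H$ be acyclic.*

*(a) If $g\in H$ and $U$ is a component outside $g$ that meets some member, then there is a largest set among the $e\cap g$ with $e\in H$, $e\cap U\ne\emptyset$.*

*(b) Every trace on a separator is a separator.*

*Proof.* (a) Let $Q$ be maximal among these sets, and suppose it is not the largest. Take a shortest sequence $e_0,\dots,e_k$ of members meeting $U$ such that $e_0\cap g=Q$, $e_k\cap g\not\subset Q$, and there are points $w_i\in e_{i-1}\cap e_i\cap U$. Then $w_i$ belongs to no other term, and $e_i\cap g\subsetneq Q$ for $0<i<k$.

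There is a point $u\in Q\setminus e_1$; when $k=1$ this follows from the maximality of $Q$. If $u$ belongs to a later term, let $e_j$ be the first. Then $e_0,\dots,e_j$ form a cycle on the points $u,w_1,\dots,w_j$. Otherwise choose $v\in(e_k\cap g)\setminus Q$. Then $e_0,\dots,e_k,g$ form a cycle on $u,w_1,\dots,w_k,v$. Both are impossible.

(b) Let $S=e\cap e'$ be a separator, and let $S'=h\cap S\ne S$ with $h\not\subset S$. If both $h\cap e$ and $h\cap e'$ were larger than $S'$, then $h,e,e'$ would form a cycle. So we may assume $h\cap e=S'$. Here $h\not\subset e$ because $h\not\subset S$, and $e\not\subset h$ because $S'\ne S$. ∎

The induction requires the convex set to depend arbitrarily on some coordinates $\omega_T$. For $T\subset V$, let $H^T=H\cup\{T\cup\{*\}\}$, where $*$ is a new point.

**THEOREM 3.** *Suppose that $H^T$ is stratified and that labels have dimension at most $n$. There is $\kappa=\kappa(H,T,n)$ with the following property. Let $0<\varepsilon\le\frac12$, let each $a_e$ take at most $1/\varepsilon$ values, and let $D(\omega_T)$ be convex sets with $\Pr(a\notin D(\omega_T))\le\varepsilon^\kappa$. Then there are a labeling $b$ and a set $G\subset\Omega_T$ such that*

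$$\Pr(b\ne a)\le\varepsilon,\qquad \Pr(\omega_T\notin G)\le\varepsilon,\qquad b(\omega)\in D(\omega_T)\ \text{ whenever }\omega_T\in G. \tag{10}$$

*In particular, taking $T=\emptyset$, a stratified pattern has a modulus $\varepsilon^\kappa$ in each dimension.*

*Proof.* We first note a consequence of the statement. Let $S(\omega_T)$ be the set of values of $a$ whose conditional probability given $\omega_T$ is at least $\delta$. Then $\Pr(a\notin S(\omega_T))\le\varepsilon^{-|H|}\delta$. So if $\delta\le\varepsilon^{\kappa+|H|}$, we obtain (10) with $D=\operatorname{conv}S$. We call this a *repair into frequent values*, with accuracy $\varepsilon$ and threshold $\delta$.

We use induction on $|H|$, for all $V,T,n$ at once. The empty family is trivial. Points outside $T$ that lie in no member may be discarded.

In Steps 1–3 we assume that some member contains $T$, and we let $g$ be a maximal one. Let $\theta\le\varepsilon$ be a fixed power of $\varepsilon$, to be chosen in Step 3. All other small parameters will be fixed powers of $\varepsilon$ as well.

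*Step 1: the members not contained in $g$.* Let $U_1,\dots,U_p$ be the components outside $g$. Let $H_i$ consist of the members meeting $U_i$, and let $H_0$ consist of those properly contained in $g$. Write accordingly $a=(a^0,a_g,a^1,\dots,a^p)$.

By Lemma 3(a), there is $h_i\in H_i$ such that all members of $H_i$ lie in $T_i\cup U_i$, where $T_i=h_i\cap g$. Since $g$ is maximal, $T_i$ is a separator properly contained in $g$. Restricting $H_i\cup\{g\}$ to $T_i\cup U_i$ together with one point of $g\setminus T_i$ shows that $H_i^{T_i}$ is stratified.

By induction, we repair each $a^i$ into frequent values with accuracy $\theta$ and a common threshold $\delta_1\le\theta^{|H|}$. This gives $b^i$ and $G_i\subset\Omega_{T_i}$ with

$$b^i(\omega)\in\operatorname{conv}S_i(\omega_{T_i})\quad\text{whenever }\omega_{T_i}\in G_i. \tag{11}$$

*Step 2: the members contained in $g$.* Choose $w_i\in h_i\cap U_i$, and put

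$$H'=H_0\cup\{T_i\cup\{w_i\}\mid 1\le i\le p\}.$$

Then $|H'|<|H|$. Also $(H')^T$ is stratified, being the restriction of a subfamily of $H^T$ to $g\cup\{w_1,\dots,w_p,*\}$.

Attach to $w_i$ the probability space $\Omega_{U_i}^{n+1}$, with points $(\zeta_i^0,\dots,\zeta_i^n)$. Attach to $T_i\cup\{w_i\}$ the label

$$t_i=\big(a^i(\omega_{T_i},\zeta_i^l)\big)_{l=0}^n.$$

Let $D'(\omega_T)$ be the convex set of all $(u,(\alpha_i^l)_{i,l})$ for which there is a single $z$ with

$$(u,z,\alpha_1^l,\dots,\alpha_p^l)\in D(\omega_T)\quad\text{for }l=0,\dots,n.$$

Taking $z=a_g$ shows that $(a^0,t)$ lies outside $D'(\omega_T)$ with probability at most $(n+1)\varepsilon^\kappa$. Each of its labels has at most $1/\theta_1$ values, where $\theta_1=\theta\delta_1^{n+1}$. For large $\kappa$, induction with accuracy $\theta_1$ gives a labeling $(b^0,\tilde t)$ and a set $G\subset\Omega_T$ satisfying (10) for $D'$.

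Delete from $G_i$ the points where $\Pr(\tilde t_i\ne t_i\mid\omega_{T_i})\ge\delta_1^{n+1}$. They have probability at most $\theta$. At each remaining point, $\tilde t_i(\omega_{T_i},\cdot)$ takes every value in $S_i(\omega_{T_i})^{n+1}$, because $t_i$ takes each such value with conditional probability at least $\delta_1^{n+1}$.

Fix $\omega_g$ with $\omega_T\in G$ and $\omega_{T_i}\in G_i$ for all $i$. Consider the finitely many convex sets

$$Z_\alpha=\{z\mid (b^0(\omega_g),z,\alpha)\in D(\omega_T)\},\qquad \alpha\in\prod_iS_i(\omega_{T_i}).$$

Any $n+1$ indices $\alpha$ are realized together by $\tilde t$ for a suitable choice of the coordinates $w_i$. Hence the corresponding sets $Z_\alpha$ have a common point. By Helly's theorem, all the $Z_\alpha$ do. Let $b_g(\omega_g)$ be such a point, equal to $a_g(\omega_g)$ if possible. At all other $\omega_g$ put $b_g=a_g$.

The old value qualifies if $b^0(\omega_g)=a^0(\omega_g)$ and $\Pr(a\notin D\mid\omega_g)<\delta_1^p$. Indeed, $a^1,\dots,a^p$ are independent given $\omega_g$, so each index $\alpha$ occurs with conditional probability at least $\delta_1^p$. Taking $\kappa$ so large that $\varepsilon^\kappa\le\theta\delta_1^p$, we get $\Pr(b\ne a)\le(p+2)\theta$.

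Let $\mathcal T=\{T_1,\dots,T_p\}$. For $A\in\mathcal T$, let $G_A$ be the intersection of the $G_i$ with $T_i=A$. By (11) and convexity,

$$b(\omega)\in D(\omega_T)\quad\text{whenever }\omega_T\in G\text{ and }\omega_A\in G_A\text{ for all }A\in\mathcal T. \tag{12}$$

*Step 3: removing the conditions indexed by $\mathcal T$.* We transform $(b,G,\mathcal T,(G_A))$ repeatedly, preserving (12) and the following properties, understood in $H^T$:

- Each $A\in\mathcal T$ is a separator properly contained in $g$.
- For distinct $A,B\in\mathcal T$, the set $A\cap B$ is a trace on $A$.

They hold initially because $T_i\cap T_j=T_i\cap h_j$. Define the *error* as the largest of $\Pr(b\ne a)$ and the probabilities of the complements of $G$ and the $G_A$. It is initially at most $(2p+2)\theta$.

If some $A\in\mathcal T$ lies in $T$, absorb its condition into $G$ and remove $A$. This at most doubles the error.

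Otherwise choose $A$ maximal in $\mathcal T$. Then $A\cap T$ is a trace on $A$ other than $A$. By stratification there is a largest such trace; call it $A'$. Put $U=A\setminus A'$. Neither $T$ nor any other element of $\mathcal T$ meets $U$. A member of $H$ meeting $U$ either lies in $A$ or contains $A$.

Let $J$ be the family of members that meet $U$ and lie in $A$. Since $g\notin J$, we have $|J|<|H|$. Write $A'=h\cap A$ with $h\in H^T$ and $h\not\subset A$. Restricting $J\cup\{h\}$ to $A$ together with one point of $h\setminus A$ shows that $J^{A'}$ is stratified.

Repair the *original* labels $a^J$ into their frequent values given $\omega_{A'}$, with accuracy $\theta'\le\varepsilon$ and threshold $\delta'$. This gives $\tilde b^J$ and $G'\subset\Omega_{A'}$. Suppose that the current error is at most $\theta'\delta'/2$. Delete from $G'$ the points where

$$\Pr(b^J\ne a^J\text{ or }\omega_A\notin G_A\mid\omega_{A'})\ge\delta'.$$

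They have probability at most $\theta'$.

For each remaining $\omega_{A'}\in G'$, every frequent value of $a^J$ equals $b^J(\omega_{A'},\zeta)$ for some $\zeta\in\Omega_U$ with $(\omega_{A'},\zeta)\in G_A$. Hence, for each $\omega_A$ with $\omega_{A'}\in G'$, there is a probability distribution $\mu_{\omega_A}$ on such $\zeta$ with

$$\tilde b^J(\omega_A)=\sum_\zeta\mu_{\omega_A}(\zeta)\,b^J(\omega_{A'},\zeta). \tag{13}$$

Take $\mu_{\omega_A}$ to be the unit mass at $\omega_U$ if $\omega_A\in G_A$ and $\tilde b^J(\omega_A)=b^J(\omega_A)$. Do the same if $\omega_{A'}\notin G'$. For $e\notin J$ define

$$\tilde b_e(\omega)=\sum_\zeta\mu_{\omega_A}(\zeta)\,b_e(\omega_{V\setminus U},\zeta). \tag{14}$$

This depends only on $\omega_e$, because $e$ either contains $A$ or misses $U$. Thus $\tilde b$ is a labeling.

Suppose that $\omega_{A'}\in G'$, that $\omega_T\in G$, and that $\omega_B\in G_B$ for all $B\in\mathcal T\setminus\{A\}$. By (13) and (14), $\tilde b(\omega)$ is an average of values of $b$ at points which satisfy all the conditions in (12) and have the same $\omega_T$. So $\tilde b(\omega)\in D(\omega_T)$.

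We may therefore replace $b$ by $\tilde b$, and $(A,G_A)$ by $(A',G')$. If $A'$ was already in $\mathcal T$, we intersect the two sets attached to it. We have $\tilde b=a$ wherever $b=a$, $\tilde b^J=a^J$ and $\omega_A\in G_A$. The new error is thus at most $3\theta'$.

By Lemma 3(b), $A'$ is a separator. For any other $B\in\mathcal T$ we have $B\cap A'=B\cap A$. This set is a trace on $B$ and on $A$, and hence also on $A'$. So both properties persist.

Each operation decreases $\sum_{A\in\mathcal T}(1+|A|)$, and the sequence of operations depends only on the pattern. To make the error after an operation at most $\eta\le\varepsilon$, it suffices to make the error before it at most a fixed power of $\eta$. If $\theta$ is a sufficiently high fixed power of $\varepsilon$, we therefore end with $\mathcal T$ empty and error at most $\varepsilon$. This is (10).

*Step 4: no member contains $T$.* Let $U_1,\dots,U_p$ be the components outside $T$. Let $H_i$ consist of the members meeting $U_i$, and put $T_i=T\cap\bigcup H_i$. Apply Lemma 3(a) in $H^T$ to the member $T\cup\{*\}$. It shows that some member of $H_i$ contains $T_i$. Also $H_i^{T_i}$ is a restriction of a subfamily of $H^T$, and $|H_i|\le|H|$. Thus Steps 1–3 apply to $(H_i,T_i)$.

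Repair the labels of each $H_i$ into frequent values, with accuracy $\varepsilon/(p+1)$ and a common threshold $\delta_1$, obtaining sets $G_i$. Leave the labels of members contained in $T$ unchanged. Let $G$ consist of the $\omega_T$ such that $\omega_{T_i}\in G_i$ for all $i$ and $\Pr(a\notin D\mid\omega_T)<\delta_1^p$.

For $\omega_T\in G$, conditional independence shows that every combination of frequent values, together with the unchanged labels, lies in $D(\omega_T)$. By convexity so does $b(\omega)$. For large $\kappa$ we obtain (10). ∎

We now show that neither condition on the pattern can be dropped. In each case a single cost is bad at every accuracy.

**THEOREM 4.** *Let $\sigma$ be Lebesgue measure on $[0,1]^N$.*

*(a) If $H$ has a cycle, there are an affine system with $m=1$ and a cost linear in $x$ such that, for all large $\rho$,*

$$\min(P)-\max(D_\rho)\ge\exp\big(-C\sqrt{\log\rho}\big). \tag{15}$$

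*(b) If some separator of $H$ has two incomparable traces, there are a system and a cost linear in $x$ such that, for all large $\rho$,*

$$\min(P)-\max(D_\rho)\ge c(\log\rho)^{-2N-2}. \tag{16}$$

*Here $X$ is a box, and the constraints are three linear inequalities with constant coefficients and Lipschitz right sides.*

*Proof.* Put $I_r=(\frac1{r+1},\frac1r]$. Members not mentioned below have $X_e=\{0\}$.

(a) Let $e_i,v_i$, $1\le i\le k$, form a cycle. Let $e_i$ choose $x_i\in[0,1]$, subject to $\sum x_i\le k-1$. The zero rule is strictly feasible.

For $r\ge1$, Behrend's construction in the form of [8, Lemma 3.1] gives a set $B\subset\{1,\dots,2^r\}$ with $|B|\ge2^r\exp(-C\sqrt r)$, in which the equation $b_1+\dots+b_{k-1}=(k-1)b_k$ has only constant solutions. Divide $I_r$ into $p=k2^r$ equal cells, numbered mod $p$. For each residue $t$ and each $b\in B$, form the box on which $\xi_{v_i}$ lies in cell $t+(i-1)b$ for $i=1,\dots,k$.

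For each $i$, these boxes have disjoint projections on the coordinates $(v_i,v_{i+1})$. Let $\chi_i^r(\xi)$ be the indicator that $(\xi_{v_i},\xi_{v_{i+1}})$ lies in one of the projections. Then

$$E\chi_i^r=m_r:=|I_r|^2|B|/p\ge\exp(-C\sqrt r).$$

If all $\chi_i^r(\xi)=1$, the successive differences of the cell numbers solve the above equation mod $p$, and hence in the integers. So $\xi$ lies in one of the boxes. This event has probability at most $p|B|p^{-k}\le2^{-r}$.

Put $\chi_i=\sum_r\chi_i^r$ and $f_0=-\frac1k\sum_i\chi_ix_i$. The mean of $x_i$ on a box equals its mean given the corresponding projection, since $e_i$ contains no other point of the cycle. Averaging the constraint over each box, we find that every feasible rule satisfies $\sum_iE\chi_i^rx_i\le(k-1)m_r$. Hence

$$\min(P)\ge-\tfrac{k-1}k\textstyle\sum_rm_r.$$

The rule with $x_i=\chi_i$ for $i<k$ and $x_k=\chi_k^r$ costs $m_r/k$ less than this bound, and has $\Delta(x)\le2^{-r}$. By (5), the gap is at least $m_r/k-\rho2^{-r}$. Taking $r=\lceil2\log_2\rho\rceil$ gives (15).

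(b) Let $S=g\cap g'$ be the separator, and let $e,e'\not\subset S$ have incomparable traces on it. Choose $u\in(e\cap S)\setminus e'$ and $v\in(e'\cap S)\setminus e$. The four members are distinct.

For $q=2,4,8,\dots$, let $Q_q=\{q,\dots,2q-1\}$. Write $k'$ for the cyclic successor of $k$ in its block $Q_q$. Let $J_k$ be the closed middle third of $I_k$, and put $\ell_q=1/(18q^2)$. Then $|J_k|\ge\ell_q$ for $k\le2q$. For $k\ge2$ define the pairwise disjoint sets

$$A_k=\{\xi\mid\xi_j\in J_k\text{ for }j\notin S\},$$
$$B_k=\{\xi\mid\xi_j\in J_{k'}\text{ for }j\in g\setminus S,\ \ \xi_j\in J_k\text{ for }j\notin g\}.$$

Let $e$ choose $\alpha$ and $\gamma$, let $e'$ choose $\beta$, let $g$ choose $z$, and let $g'$ choose $z'$, all in $[-1,1]$. With distances in the maximum norm, impose

$$\pm(\alpha+\beta)+z-z'-\gamma\le\operatorname{dist}(\xi,\textstyle\bigcup A_k),\qquad z'-z-\gamma\le\operatorname{dist}(\xi,\bigcup B_k). \tag{17}$$

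Setting $\gamma=1$ and all other decisions to zero gives a strictly feasible rule.

Let $r_k$ be the Rademacher functions on $[0,1]$. For $k\in Q_q$ put

$$f_0=-\frac{\ell_q^N}{2\sigma(A_k)}\big(r_k(\xi_u)\alpha+r_k(\xi_v)\beta-\gamma\big)\ \text{ on }A_k,\qquad f_0=\frac{\ell_q^N}{2\sigma(B_k)}\gamma\ \text{ on }B_k,$$

and put $f_0=0$ elsewhere. This is a cost, and $\Phi=-\frac12\sum_q\ell_q^N\Lambda_q$, where

$$\Lambda_q=\sum_{k\in Q_q}\Big(E\big[r_k(\xi_u)\alpha+r_k(\xi_v)\beta-\gamma\mid A_k\big]-E[\gamma\mid B_k]\Big).$$

We claim that $\Lambda_q\le0$ for every feasible rule. Let $F$ be the event that $r_k(\xi_u)=r_k(\xi_v)$ for all $k\in Q_q$. It has positive probability. It is independent of $\xi_{V\setminus v}$, and also of $\xi_{V\setminus u}$. Since $v\notin e$ and $u\notin e'$, no term of $\Lambda_q$ changes if we condition further on $F$. By (17),

$$\Lambda_q\le\sum_{k\in Q_q}\big(E[z'-z\mid F\cap A_k]+E[z-z'\mid F\cap B_k]\big).$$

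The law of $\xi_{g'}$ given $F\cap B_k$ is its law given $F\cap A_k$. The law of $\xi_g$ given $F\cap B_k$ is its law given $F\cap A_{k'}$. So the sum vanishes, which proves the claim. Since the zero rule is feasible, $\min(P)=0$.

Now fix $q$, and put

$$\lambda=\frac{\ell_q}{5q},\qquad Z_k=\lambda\sum_{l=q}^{k-1}\big(|r_l(\xi_u)+r_l(\xi_v)|-\tfrac32\big)\quad(q\le k\le2q).$$

Each of $e,e',g,g'$ contains a point outside $S$; fix one for each. A member sets its decisions to zero unless the observation at that point lies in some $I_k$ with $k\in Q_q$. In that case it uses its part of

$$\alpha=\lambda r_k(\xi_u),\quad\gamma=\tfrac34\lambda,\quad\beta=\lambda r_k(\xi_v),\quad z=Z_k,\quad z'=Z_{k+1}+\tfrac34\lambda.$$

This defines a rule $x$. The left sides in (17) never exceed $\ell_q$. So the first pair of constraints can fail only at distance less than $\ell_q$ from some $A_k$, and the last only at distance less than $\ell_q$ from some $B_k$. At such points there are three cases.

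- If $k\notin Q_q$, all decisions vanish.
- Near $A_k$ with $k\in Q_q$, we have $|\alpha+\beta|+z-z'-\gamma=0$.
- Near $B_k$ with $k\in Q_q$, we have $z'-z-\gamma=Z_{k+1}-Z_{k'}$. This is zero unless $k=2q-1$, when it equals $Z_{2q}$.

A violation thus requires $Z_{2q}>0$, which means that more than $3q/4$ of the $q$ pairs of signs agree. By Hoeffding's inequality, $\Delta(x)\le\exp(-q/8)$.

For this rule $\Lambda_q=q\lambda/2=\ell_q/10$, and the other blocks contribute nothing. By (5), the gap is at least $\ell_q^{N+1}/20-\rho\exp(-q/8)$. Taking $q$ between $16\log\rho$ and $32\log\rho$ gives (16). ∎

The upper and lower bounds combine into the classification.

**THEOREM 5.** *For a pattern $H$, the following are equivalent. In (b)–(d), systems are subject to (A1)–(A3) with independent observations, and $c,C>0$ may depend on the system.*

*(a) $H$ is stratified.*

*(b) Every system satisfies $\min(P)-\max(D_\rho)\le C\rho^{-c}$ for all costs and all $\rho\ge1$.*

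*(c) Every system satisfies the error bound $d(x)\le C\Delta(x)^c$ for all rules $x$.*

*(d) Every system satisfies $0\le\min(P)-E\min(P_M)\le CM^{-c}$ for all costs and all $M\ge1$.*

*If (b)–(d) are required only of affine systems, each is equivalent to the acyclicity of $H$. Neither class of patterns becomes larger if the constants in (b) and (d) are allowed to depend on the cost.*

*Proof.* By Lemma 1, (b) says that $\Gamma$ decays polynomially. This implies (c): use $d\le\Gamma(\rho)+\rho\Delta$ with $\rho=\Delta^{-1/2}$ when $0<\Delta\le1$, and the boundedness of $d$ when $\Delta>1$. Conversely, in (c) we may assume $c<1$. Then $\Gamma(\rho)\le\sup_{t\ge0}(Ct^c-\rho t)$, which decays polynomially.

The left side of (4), with $\rho=M^{1/4}$, shows that (b) implies (d). The right side shows that the bias is nonnegative and that (d) implies (b). These equivalences hold for each system separately.

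If $H$ is stratified, so is $H^+$, and Theorem 3 with Lemma 2 gives (b). If $H$ is acyclic, Theorem 2 with Lemma 2 gives (b) for affine systems. Theorem 4 gives both converses with a fixed cost. By (4), the same cost contradicts (d). ∎

**COROLLARY.** *The following patterns are all acyclic, so that (b)–(d) hold for their affine systems.*

*(i) At each stage $t=1,\dots,N$, the decision depends on the last $\mu$ observations, including $\xi_t$ (on all of them if $t\le\mu$). This pattern is stratified if and only if $\mu\le2$ or $\mu\ge N-1$. In particular, (b)–(d) hold for the classical $N$-stage model.*

*(ii) Two controllers each make an observation and a decision at every stage. Each remembers its own observations and learns the other's with a delay of $k$ stages. There are at least $k+1$ stages. This pattern is stratified for $k=1$, and is not stratified for $k\ge2$.*

*In every case above that is not stratified, there is a linear program as in Theorem 4(b) whose $\varepsilon$-optimal multipliers all have $\|\sum_i y_i\|_\infty\ge\exp(c\varepsilon^{-1/(2N+2)})$ for small $\varepsilon$.*

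*Proof.* (i) The members are intervals. In a cycle, one of the two members through the least point would contain both of its neighbors. So there is no cycle.

For $\mu\le2$, separators have at most one point. For $\mu\ge N$ there are none. For $\mu=N-1$ they have the form $\{2,\dots,t\}$, and their traces are initial segments. For $3\le\mu\le N-2$, the members $\{1,2\}$ and $\{3,\dots,\mu+2\}$ have incomparable traces on the separator $\{1,\dots,\mu\}\cap\{2,\dots,\mu+1\}$.

(ii) The members of a cycle are pairwise incomparable, so a union of two chains has no cycle. For $k=1$, a separator consists of all observations before some stage, and every member not contained in it contains it. For $k\ge2$, the two members at stage $k+1$ intersect in the pair of first observations. The two members at stage 2 have the two different singletons as traces on this pair.

The last assertion follows from (16). ∎

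The division in (ii) falls at the same delay as the one Varaiya and Walrand [15] found for a different question, the separation of estimation and control.

We end with the scope of these results. We have not optimized the exponents, which depend on the pattern, the dimensions and (A3). For patterns with cycles, Theorem 1 supplies no explicit rate. Independence can be relaxed in (b) and (c): a density bounded above and away from zero changes $d$ and $\Delta$ only by constant factors, and the first assertion of Lemma 1 does not use independence.

Finally, as in [1], costs are only measurable in $\xi$, and the lower bounds on the gap use this freedom. If $f_0$ is also Lipschitz in $\xi$, averaging a rule over the cells of Lemma 2 and applying (6) gives a polynomial rate for every pattern, with constants depending on that Lipschitz constant. The error bound (c) involves no cost, so its classification is unaffected.
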